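# A Short Proof of the Safe Dispatch Set Characterization for One Slow and One Fast Generator

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider causal dispatch over a finite horizon on a single bus, where a slow generator with nonnegative ramp rates and a fast generator with no ramp limit must balance an uncertain net-demand. Zhao, Lin, Aliprantis, Villegas and Chen showed that, under five explicit conditions, the safe dispatch set of this system is a nonempty interval with explicit endpoints. We give a short, self-contained proof of their theorem. We first show that the five conditions are together equivalent to one inequality, which compares a lower bound on the slow generator's output in one scenario with an upper bound in another. We then meet each lower bound separately, using a policy that always ramps at full speed, and take the pointwise supremum of these policies. The proof needs no induction over time and no analysis of the safe dispatch sets at later times. It allows time-varying generator parameters and an arbitrary uncertainty set.**

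## I. INTRODUCTION

A grid with a large share of renewable supply must follow a net-demand that becomes known only one time slot at a time. Conventional generators ramp slowly, so a dispatch that balances the present demand may leave no feasible response to a later one. The operator therefore needs to know which present decisions can be continued safely, whatever happens next. These decisions form the *safe dispatch set*.

Safe dispatch sets obey a backward recursion [4], but the recursion ranges over all demand histories and is impractical in general. One way around it is to restrict attention to affine policies [5]. Zhao, Lin, Aliprantis, Villegas and Chen [1] instead found an exact formula for a single bus with one slow and one fast generator. Their Theorem 11 states that five necessary conditions are also sufficient for the safe dispatch set to be nonempty, and it gives the endpoints of the set. Their method for larger networks is built on this theorem. The approach is developed further in a journal version [2] and is extended to storage in [3].

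The proof in [1, Appendix D] maintains an interval of outputs at every future time and establishes three claims about these intervals.

1. Each interval is nonempty. This takes four inequalities. One of them splits into four more, and two others rest on a four-part auxiliary lemma about "effective" generation limits.
2. Each interval respects the limits of the fast generator.
3. Each interval can be reached from the preceding one.

In this paper, we prove the same theorem without constructing these intervals. Our starting point is that causality and ramp limits are preserved under pointwise suprema of policies. Hence, it suffices to find, for each *single* lower bound on the slow generator's output, a policy that meets this bound and violates no upper bound. There is an obvious candidate: ramp up at full speed while the bound may still lie ahead, and ramp down at full speed afterwards. The five conditions say exactly that these candidates violate no upper bound. Their supremum then meets all the lower bounds at once.

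Our construction is closely related to the Pasch–Hausdorff envelope and the McShane–Whitney extension formula for Lipschitz functions [6][7] (see [8] for an account, and [9] for asymmetric distances). For a finite uncertainty set, it is also an instance of the shortest-path solution of a system of difference constraints [10]. The envelope idea is thus classical, and the theorem and the necessity argument are due to [1]. Our contribution is to recognize the five conditions as the hypothesis of such an envelope on the tree of demand histories, which yields the short proof. No result from these works is assumed below. Our comparison is with the proof in [1]; we know of no simpler one, although we have not examined the proofs in [2] and [3].

## II. SYSTEM MODEL

We use the model of [1, Sec. IV-A] with shorter notation. Fix a horizon $T$ and a current time $t\le T$. All time indices $j,k,s$ below range over $\{t,\dots,T\}$.

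*Demand:* The net-demand sequence lies in a set $\mathcal D\subseteq\mathbb R^T$. We fix an observed history $D(1{:}t)$ of some sequence in $\mathcal D$. A *scenario* is any sequence in $\mathcal D$ that begins with this history, and we denote scenarios by $D$ and $E$. In [1], $\mathcal D$ is a polytope, but we need no such assumption.

*Supply:* The slow generator's output at time $s$ must lie in $[m(s),M(s)]$. From time $s$ to $s+1$, it can rise by at most $R^{\rm up}(s)\ge0$ and fall by at most $R^{\rm down}(s)\ge 0$. For $j\le k$, we write

$$\mathrm{Up}(j,k)=\sum_{i=j}^{k-1}R^{\rm up}(i),\qquad \mathrm{Dn}(j,k)=\sum_{i=j}^{k-1}R^{\rm down}(i).$$

The fast generator has no ramp limit, and its output must lie in $[-r^-(s),r^+(s)]$. In [1], the quantities $m,M,r^\pm$ are denoted by $P^{\rm vmin}_{\rm slow},P^{\rm vmax}_{\rm slow},r^{{\rm v}\pm}_{\rm fast}$.

*Balance:* The fast generator supplies the part of the net-demand that the slow generator does not. Thus, both generators are within their limits at time $s$ of scenario $D$ exactly when the slow generator's output lies in the *corridor* $[L_D(s),H_D(s)]$, where

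$$L_D(s)=\max\{m(s),\,D(s)-r^+(s)\},\qquad H_D(s)=\min\{M(s),\,D(s)+r^-(s)\}.\tag{1}$$

We call $L_D(s)$ a *floor* and $H_D(s)$ a *ceiling*.

### A. Robust Policies and the Safe Dispatch Set

*Definition 1:* A *policy* $x$ assigns a real output $x_D(s)$ of the slow generator to each scenario $D$ and time $s$. It is *causal* if $x_D(s)$ depends on $D$ only through $D(1{:}s)$. It is *ramp-feasible* if, for all $D$ and all $s<T$,

$$x_D(s+1)\le x_D(s)+R^{\rm up}(s),\qquad x_D(s)\le x_D(s+1)+R^{\rm down}(s).\tag{2}$$

It is *robust* if it is causal and ramp-feasible, and $L_D(s)\le x_D(s)\le H_D(s)$ for all $D$ and $s$.

A causal policy has the same output at time $t$ in every scenario. We denote this output by $x(t)$.

*Definition 2:* The *safe dispatch set* is

$$\mathcal F(D(1{:}t))=\{(x(t),\,D(t)-x(t)) : x\text{ is a robust policy}\}.$$

This is [1, Definition 5] for the present system.

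### B. A Motivating Example

We borrow the example of [1, Sec. II-B], but raise the ramp rates from 40 to 45 so that the system becomes safe. Let $t=1$ and $T=3$. The slow generator has range $[0,90]$, the fast generator has range $[0,10]$, and the two scenarios are $E=(50,50,100)$ and $D=(50,50,0)$. The corridor is $[40,50]$ at times 1 and 2. At time 3, it is $\{90\}$ under $E$ and $\{0\}$ under $D$.

Suppose that we wish to start at output 40. One policy starts there and ramps down at full speed, giving $(40,-5,-50)$. A second policy aims only at the floor 90, and ramps down once $E$ has been ruled out. It gives $(0,45,90)$ under $E$ and $(0,45,0)$ under $D$. Each policy violates some floor, but neither violates a ceiling. Their maximum is $(40,45,90)$ under $E$ and $(40,45,0)$ under $D$, and this policy is robust. The general proof follows the same pattern.

## III. CHARACTERIZING THE SAFE DISPATCH SET

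We first derive one necessary condition and identify it with the five conditions of [1]. We then prove sufficiency.

### A. Necessary Conditions

*Lemma 3:* (Corridor condition) Let $y$ be a robust policy. If $j\le\min\{s,k\}$ and $D(1{:}j)=E(1{:}j)$, then

$$L_E(k)-\mathrm{Up}(j,k)\;\le\; y_D(j)\;\le\; H_D(s)+\mathrm{Dn}(j,s).\tag{3}$$

Hence, if $\mathcal F(D(1{:}t))\ne\emptyset$, then

$$L_E(k)-H_D(s)\le \mathrm{Up}(j,k)+\mathrm{Dn}(j,s)\quad\text{whenever } j\le\min\{s,k\}\text{ and }D(1{:}j)=E(1{:}j).\tag{4}$$

*Proof:* Summing (2) gives

$$L_E(k)\le y_E(k)\le y_E(j)+\mathrm{Up}(j,k),\qquad y_D(j)\le y_D(s)+\mathrm{Dn}(j,s)\le H_D(s)+\mathrm{Dn}(j,s).$$

By causality, $y_E(j)=y_D(j)$. ∎

We next state the conditions of [1]. Let $\rho(s,k)=\mathrm{Up}(s,k)$ if $s\le k$, and $\rho(s,k)=\mathrm{Dn}(k,s)$ if $k\le s$. The effective limits defined in [1, (15)–(16)] are then

$$m^{\rm eff}(s)=\max_k\{m(k)-\rho(s,k)\},\qquad M^{\rm eff}(k)=\min_s\{M(s)+\rho(s,k)\}.$$

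The two *parameter-checking conditions* are

$$m(k)-\mathrm{Dn}(k,s)\le M(s)\quad\text{for all }k\le s,\tag{5}$$

$$M(s)+\mathrm{Up}(s,k)\ge m(k)\quad\text{for all }s\le k.\tag{6}$$

The two *capacity conditions* are

$$D(s)\ge m^{\rm eff}(s)-r^-(s)\quad\text{for all }D,s,\tag{7}$$

$$E(k)\le M^{\rm eff}(k)+r^+(k)\quad\text{for all }E,k.\tag{8}$$

The *load-following condition* is that, whenever $j\le\min\{s,k\}$ and $D(1{:}j)=E(1{:}j)$,

$$E(k)-D(s)\le r^+(k)+\mathrm{Up}(j,k)+r^-(s)+\mathrm{Dn}(j,s).\tag{9}$$

These are conditions (13), (14), (17), (18) and (19) of [1], with the extrema over demands written as quantifiers.

*Lemma 4:* Conditions (5)–(9) all hold if and only if (4) holds.

*Proof:* Write $c=\mathrm{Up}(j,k)+\mathrm{Dn}(j,s)$. By (1), the inequality in (4) consists of the four inequalities

$$\begin{aligned}
&\text{(a)}\ \ m(k)-M(s)\le c, &\qquad&\text{(b)}\ \ m(k)-[D(s)+r^-(s)]\le c,\\
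&\text{(c)}\ \ [E(k)-r^+(k)]-M(s)\le c, &&\text{(d)}\ \ [E(k)-r^+(k)]-[D(s)+r^-(s)]\le c.
\end{aligned}$$

Family (d) is (9). Each of (a)–(c) involves at most one scenario, so we may take $D=E$, and then every $j\le\min\{s,k\}$ is allowed. Since the ramp rates are nonnegative, $c$ is smallest at $j=\min\{s,k\}$, where it equals $\rho(s,k)$. Thus, families (a)–(c) are equivalent to the same inequalities with $\rho(s,k)$ in place of $c$. In that form, (a) is (5)–(6), (b) is (7), and (c) is (8). ∎

In particular, all five conditions are necessary for $\mathcal F(D(1{:}t))\neq\emptyset$.

### B. Sufficiency of Conditions (5)–(9)

The following is Theorem 11 of [1].

*Theorem 5:* In the model of Section II, suppose that (5)–(9) hold. Then $\mathcal F(D(1{:}t))$ is nonempty, and

$$\mathcal F(D(1{:}t))=\{(p,\,D(t)-p): h^-\le p\le h^+\},\tag{10}$$

where

$$\begin{aligned}
h^-&=\max\Big\{m^{\rm eff}(t),\ \sup_{E,k}\big[E(k)-r^+(k)-\mathrm{Up}(t,k)\big]\Big\},\\
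h^+&=\min\Big\{M^{\rm eff}(t),\ \inf_{D,s}\big[D(s)+r^-(s)+\mathrm{Dn}(t,s)\big]\Big\}.
\end{aligned}$$

*Proof:* By Lemma 4, condition (4) holds. Since $\rho(t,k)=\mathrm{Up}(t,k)$ and $\rho(s,t)=\mathrm{Dn}(t,s)$, the endpoints can be written as

$$h^-=\sup_{E,k}\big[L_E(k)-\mathrm{Up}(t,k)\big],\qquad h^+=\inf_{D,s}\big[H_D(s)+\mathrm{Dn}(t,s)\big].\tag{11}$$

All scenarios agree up to time $t$. Taking $j=t$ in (4) therefore shows that $h^-\le h^+$ and that both are finite. Taking $j=t$ in (3) shows that every robust policy starts in $[h^-,h^+]$. It remains to construct a robust policy that starts at a given $p\in[h^-,h^+]$.

Define one policy $x^0$ for the starting point, and one policy $x^{E,k}$ for each floor $L_E(k)$:

$$x^0_D(s)=p-\mathrm{Dn}(t,s),\qquad x^{E,k}_D(s)=L_E(k)-\mathrm{Up}(j,k)-\mathrm{Dn}(j,s),\tag{12}$$

where $j$ is the largest time in $\{t,\dots,\min\{s,k\}\}$ with $D(1{:}j)=E(1{:}j)$. Each of these policies has three properties.

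1. *It is causal.* The policy $x^0$ does not depend on $D$. For fixed $E$ and $k$, the time $j$ is determined by $D(1{:}s)$.
2. *It is ramp-feasible.* When $s$ advances to $s+1$, the time $j$ either stays fixed or moves from $s$ to $s+1$. Accordingly, $x^{E,k}_D$ either falls by $R^{\rm down}(s)$ or rises by $R^{\rm up}(s)$. The policy $x^0$ always falls by $R^{\rm down}(s)$.
3. *It violates no ceiling.* The inequality $x^{E,k}_D(s)\le H_D(s)$ is (4). The inequality $x^0_D(s)\le H_D(s)$ follows from $p\le h^+$ and (11).

Now let

$$x_D(s)=\max\Big\{x^0_D(s),\ \sup_{E,k}x^{E,k}_D(s)\Big\}.\tag{13}$$

All three properties pass to this supremum: it is at most $H_D(s)$ and hence finite, it depends only on $D(1{:}s)$, and both inequalities in (2) are preserved by suprema. It also meets every floor, because

$$x_D(s)\ge x^{D,s}_D(s)=L_D(s).$$

Thus, $x$ is robust. Finally, (11) and (12) give $x(t)=\max\{p,h^-\}=p$. ∎

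*Remark 1:* The algorithm in [1] may choose any reachable point of the safe interval at each later time. This freedom follows from the theorem itself. Suppose that $p$ is safe and that $D(t+1)$ is then revealed. The continuation of (13) gives a point of $\mathcal F(D(1{:}t+1))$ that is reachable from $p$. This set is therefore nonempty, so Lemmas 3 and 4 show that Theorem 5 applies at time $t+1$. The operator may pick any reachable point of the resulting interval and repeat.

## IV. COMPUTING THE POLICY

The proof of Theorem 5 is complete. We add that, although (13) ranges over all scenarios, the policy can be run online by a one-line rule. Let

$$\lambda_D(s)=\sup\{L_E(k)-\mathrm{Up}(s,k): k\ge s,\ E(1{:}s)=D(1{:}s)\}.$$

This is the lowest output at time $s$ from which the generator can ramp up to every floor that is still possible.

*Proposition 6:* Suppose that (5)–(9) hold and that $p\in[h^-,h^+]$. Let $x$ be the policy (13).

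(i) Every robust policy $y$ with $y(t)=p$ satisfies $y_D(s)\ge x_D(s)$ for all $D$ and $s$.

(ii) For all $D$ and all $s>t$,

$$x_D(s)=\max\{x_D(s-1)-R^{\rm down}(s-1),\ \lambda_D(s)\}.\tag{14}$$

*Proof:* See Appendix A. ∎

When $\mathcal D$ is a polytope, evaluating $\lambda_D(s)$ takes $T-s$ linear programs, one for the largest possible net-demand at each later time.

## V. CONCLUSION

We have given a short proof of the exact characterization in [1] of the safe dispatch set for one slow and one fast generator on a single bus. The five conditions of that theorem amount to one comparison between floors and ceilings. Under this comparison, a supremum of full-speed ramping policies is robust from any starting point in the stated interval. The argument relies on the dispatch being described by a single real number, and we make no claim about exact characterizations for several slow generators or for transmission networks.

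## REFERENCES

[1] S. Zhao, X. Lin, D. Aliprantis, H. N. Villegas, and M. Chen, "Online Multi-stage Decisions for Robust Power-Grid Operations under High Renewable Uncertainty," in *IEEE INFOCOM*, 2016. Numbering refers to the extended version with appendices.

[2] S. Zhao, Y. Zou, X. Lin, D. Aliprantis, H. N. Villegas Pico, M. Chen, and A. Castillo, "Leveraging Generators with Complementary Capabilities for Robust Multi-stage Power Grid Operations," *IEEE Transactions on Control of Network Systems*, 2020.

[3] Y. Zou, X. Lin, D. Aliprantis, and M. Chen, "Robust Multi-stage Power Grid Operations with Energy Storage," in *IEEE INFOCOM*, 2018.

[4] D. P. Bertsekas, *Dynamic Programming and Optimal Control*, vol. 1, Sec. 4.6.2. Athena Scientific.

[5] Á. Lorca, X. A. Sun, E. Litvinov, and T. Zheng, "Multistage Adaptive Robust Optimization for the Unit Commitment Problem," *Operations Research*, vol. 64, no. 1, 2016.

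[6] E. J. McShane, "Extension of Range of Functions," *Bulletin of the American Mathematical Society*, vol. 40, pp. 837–842, 1934.

[7] H. Whitney, "Analytic Extensions of Differentiable Functions Defined in Closed Sets," *Transactions of the American Mathematical Society*, vol. 36, pp. 63–89, 1934.

[8] V. Gutev, "Lipschitz Extensions and Approximations," arXiv:2002.07205, 2020.

[9] S. Cobzaş, "Functional Analysis in Asymmetric Normed Spaces," arXiv:1006.1175, 2010.

[10] R. Dechter, I. Meiri, and J. Pearl, "Temporal Constraint Networks," *Artificial Intelligence*, vol. 49, pp. 61–95, 1991.

## APPENDIX A
## PROOF OF PROPOSITION 6

*Proof:* (i) By (2), we have $y_D(s)\ge y_D(j)-\mathrm{Dn}(j,s)$ for every $j\le s$. Taking $j=t$ gives $y_D(s)\ge x^0_D(s)$. Taking $j$ as in (12) and using the left inequality of (3) gives $y_D(s)\ge x^{E,k}_D(s)$. The claim follows by taking the supremum.

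(ii) Fix $D$ and $s>t$. In (12), we have $j=s$ exactly when $k\ge s$ and $E(1{:}s)=D(1{:}s)$. The supremum of $x^{E,k}_D(s)$ over these pairs $(E,k)$ is $\lambda_D(s)$. Every other policy in (12), including $x^0$, falls by $R^{\rm down}(s-1)$ between times $s-1$ and $s$. Its value at time $s$ is therefore at most $x_D(s-1)-R^{\rm down}(s-1)$. This proves "$\le$" in (14). Conversely, $x_D(s)\ge\lambda_D(s)$ by (13), and $x_D(s)\ge x_D(s-1)-R^{\rm down}(s-1)$ by (2). ∎
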